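\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tg}{\widetilde{\nabla}f}

\title{Gradient descent with inexact directions:\\
a counterexample, the sharp rate, and a short repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Vasin states that gradient descent keeps its $O(LR^2/N)$ rate on
smooth convex functions when the gradient is replaced by a vector of comparable
length whose angle with it has cosine at least $\gamma$. We show that this
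statement is false for every $\gamma<1$. At the recommended step size, the worst
case has exact order $LR^2/N^{\gamma}$. The claimed bound becomes true if the
iterate is averaged with the starting point before each step. It then holds
under the original assumptions, for the whole range of step sizes and with a
smaller constant, and its proof takes a few lines.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function, and suppose that the problem
\begin{equation*}
  \min_{x\in\mathbb{R}^n} f(x)
\end{equation*}
has a solution $x^*$. For a method started at $x^0$, put $f^*=f(x^*)$,
$R=\nm{x^0-x^*}$ and $\Delta_k=f(x^k)-f^*$. Throughout, $\nabla f$ is
$L$-Lipschitz. We use the following textbook consequences
\cite[Theorem 2.1.5]{nesterov}, valid for all $x,y\in\mathbb{R}^n$:
\begin{gather}
  \frac{1}{2L}\nm{\nabla f(y)-\nabla f(x)}^2
  \le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\nm{y-x}^2, \label{smooth}\\
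  \frac1L\nm{\nabla f(y)-\nabla f(x)}^2\le\ip{\nabla f(y)-\nabla f(x)}{y-x}.
  \label{coco}
\end{gather}
The method has access only to an estimate $\tg$. At every $x$, this estimate
satisfies an angle condition and a growth condition:
\begin{gather}
  \ip{\tg(x)}{\nabla f(x)}\ge\gamma\nm{\tg(x)}\nm{\nabla f(x)},
  \qquad 0<\gamma\le1, \label{angle}\\
  \nu\nm{\nabla f(x)}\le\nm{\tg(x)}\le\rho\nm{\nabla f(x)},
  \qquad 0<\nu\le\rho. \label{growth}
\end{gather}
A special case, with $\gamma=\sqrt{1-\alpha^2}$, $\nu=1-\alpha$ and
$\rho=1+\alpha$, is the relative error model
\begin{equation}\label{relative}
  \nm{\tg(x)-\nabla f(x)}\le\alpha\nm{\nabla f(x)},\qquad 0\le\alpha<1.
\end{equation}
The step size $h$ and the constant $\tau$ are subject to
\begin{equation}\label{step}
  0<h<\frac{2\nu\gamma}{L\rho^2},\qquad
  \tau^{-1}=h\Big(\nu\gamma-\frac{Lh\rho^2}{2}\Big).
\end{equation}
The smallest value of $\tau$ is $2L\rho^2/(\nu\gamma)^2$, attained at
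$h_*=\nu\gamma/(L\rho^2)$.

The main theorem of Vasin \cite[Theorem 4.3]{vasin} asserts that under
\eqref{angle}, \eqref{growth} and \eqref{step} the iteration
$x^{k+1}=x^k-h\tg(x^k)$ satisfies
\begin{equation}\label{claim}
  f(x^N)-f^*\le 2\,(Lh^2\rho^2\tau+1)\,\frac{\tau R^2}{N+1}.
\end{equation}
Our aim was a simpler proof of this theorem. \emph{No proof of it as stated can
exist, because \eqref{claim} is false for every $\gamma<1$.} We prove the
following in its place.
\begin{enumerate}
\item For all $\gamma<1$ and all admissible $\nu,\rho,h$, the error can be as
large as a constant times $LR^2/N^\gamma$ (Theorem~\ref{lower}).
\item For $h\le\gamma/(L\rho)$, and in particular for $h=h_*$, this order is
exact. For the remaining step sizes we prove a rate with a smaller exponent
(Theorem~\ref{upper}). For $\gamma=1$, \eqref{claim} is true
(Theorem~\ref{bounded}).
\item With one averaging step added to the method,
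$f(x^N)-f^*\le\tau R^2/(N+1)$ under exactly the assumptions of \cite{vasin}
(Theorem~\ref{anchored}). The proof uses only the descent inequality of
Lemma~\ref{descent} and needs no bound on the iterates.
\end{enumerate}

The usual $O(1/N)$ analysis of inexact gradient descent replaces $R$ by the
radius of the initial level set; see the survey \cite[Sections 2 and 3]{bcs}.
For model \eqref{relative}, Vernimmen and Glineur \cite{vg} bound the gradient
norm in terms of $\Delta_0$. Bounds in terms of $R$ are known in that model for
other methods. They are obtained by regularization in \cite{minmax,adaptive}.
The damped linear coupling method of Tyurin et al.\ \cite{longtails} (see also
\cite[Remark 3.1]{adaptive}) reaches accuracy $\varepsilon$ in
$O(1+\sqrt M+\alpha^2M)$ steps, where $M=LR^2/((1-\alpha)\varepsilon)$. Thus it
is already known that some method attains the order $1/N$, and the interest of
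Theorem~\ref{anchored} lies in its short proof. Vasin and Gasnikov
\cite{potential} prove a lower bound of order $N^{-2(1-\arcsin(\alpha)/\pi)}$
for all linear-span methods. That bound decays faster than $1/N$, so it does not
contradict \eqref{claim}. We know of no earlier counterexample to \eqref{claim}
and no earlier determination of the exponent $\gamma$.

\section{Ideas behind the results}

The argument in \cite{vasin} rests on its Lemma 4.2, which says that
$\nm{x^k-x^*}=O(R)$. The proof of that lemma uses
$\nm{\sum_j a_j}^2\le2\sum_j\nm{a_j}^2$, which fails for three or more terms.
In fact, while the method makes progress along a steep direction, the error can
carry it far along a flat one.

For small $\gamma$ this refutes \eqref{claim} already in the plane. Take
$L=\nu=\rho=1$ and $h=\gamma=10^{-3}$, and let
\begin{equation*}
  f(u,v)=\tfrac12(u^2+\varepsilon v^2),\qquad x^0=(1,0).
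\end{equation*}
For the first $K$ steps, let $\tg$ be the gradient rotated clockwise by
$\arccos\gamma$. If $\varepsilon=0$, then $u_k=(1-\gamma^2)^k$ and
$v_k\to\sqrt{1-\gamma^2}/\gamma$, so we can fix $K$ with $v_K>1/(2\gamma)$. By
continuity this inequality persists for $\varepsilon=1/(2\gamma N)$ with $N>K$
large. From step $K$ on, use the exact gradient. Then
$v_N\ge(1-\frac1{2N})^Nv_K\ge1/(4\gamma)$, and
\begin{equation*}
  f(x^N)-f^*\ge\frac{1}{64\gamma^3N}>\frac{12}{\gamma^2(N+1)}.
\end{equation*}
The last expression is the right-hand side of \eqref{claim}. The iterates are
distinct by Lemma~\ref{descent} below, so these choices, together with
$\tg=\nabla f$ elsewhere, define $\tg$ as a function of $x$.

To treat every $\gamma<1$, we repeat this drift over many scales. In
Theorem~\ref{lower}, the error at time $t$ pushes the flat coordinates away from
the minimizer, so that the squared distance grows like $t^{1-\gamma}$. The upper
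bound shows that a version of the classical potential
$\nm{x-x^*}^2+2t(f(x)-f^*)$ can grow no faster. The repair in
Section~\ref{sec:anchor} counters the drift with a pull of order $1/k$ towards
$x^0$.

\section{Gradient descent}

The method studied in \cite{vasin} is the following.

\begin{algorithm}[H]
\caption{Gradient descent $(h,x^0)$}\label{gd}
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
  \State $x^{k+1}=x^k-h\tg(x^k)$
\EndFor
\State \textbf{Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

In this section we write $g^k=\nabla f(x^k)$. Replacing $(f,\tg,h)$ by
$(f/L,\tg/L,Lh)$ leaves the iterates unchanged, so we may take $L=1$ in proofs.
We begin with the standard descent inequality, which also appears as
\cite[Lemma 4.1]{vasin}.

\begin{lemma}\label{descent}
If \eqref{angle} and \eqref{growth} hold at $x$ and $h$ satisfies \eqref{step},
then
\begin{equation*}
  f\big(x-h\tg(x)\big)\le f(x)-\tau^{-1}\nm{\nabla f(x)}^2.
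\end{equation*}
\end{lemma}
\begin{proof}
Insert $\ip{\tg(x)}{\nabla f(x)}\ge\nu\gamma\nm{\nabla f(x)}^2$ and
$\nm{\tg(x)}\le\rho\nm{\nabla f(x)}$ into the upper bound of \eqref{smooth}.
\end{proof}

\subsection{Lower bound}

The hard function is a weighted sum of Huber functions. A single Huber function
is the worst case found by Drori and Teboulle \cite{dt} for exact gradient
descent.

\begin{theorem}\label{lower}
Let $0<\gamma<1$, $0<\nu\le\rho$, $L>0$ and $N\ge1$, and let $h$ satisfy
\eqref{step}. There are a convex function $f$ on $\mathbb{R}^{N+2}$ with
$L$-Lipschitz gradient, an estimate $\tg$ satisfying \eqref{angle} and
\eqref{growth} everywhere, and a point $x^0$ such that Algorithm~\ref{gd} gives
\begin{equation*}
  f(x^N)-f^*\ge\frac{\gamma(1-\gamma)}{1+\gamma}\cdot
  \frac{LR^2}{(1+NLh\nu/\gamma)^{\gamma}}.
\end{equation*}
Here $R>0$ is the distance from $x^0$ to the nearest minimizer.
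\end{theorem}

\begin{proof}
Let $L=1$, $\eta=h\nu/\gamma$ and $t_k=1+k\eta$.

\emph{Weights.} Let $U\ge1$ be a random variable with $P(U\ge t)=t^{-1-\gamma}$
for $t\ge1$. Then $\mathbb{E}U^\gamma=1+\gamma$ and
$\mathbb{E}U^{2\gamma}=\frac{1+\gamma}{1-\gamma}$. Conditionally on $U\ge t$,
the variable $U/t$ has the law of $U$. Put $I_j=[t_j,t_{j+1})$ for $0\le j<N$
and $I_N=[t_N,\infty)$, and define
\begin{equation*}
  \mu_j=P(U\in I_j),\qquad w_j=\mathbb{E}[U^\gamma\mid U\in I_j]\ge t_j^\gamma,
  \qquad m_k=\sum_{j=k}^N\mu_j=t_k^{-1-\gamma}.
\end{equation*}
Conditioning on $U\ge t_k$, and using Jensen's inequality for the second sum, we
get
\begin{equation}\label{moments}
  \sum_{j=k}^N\mu_jw_j=(1+\gamma)\,t_k^\gamma m_k,\qquad
  \sum_{j=k}^N\mu_jw_j^2\le\frac{1+\gamma}{1-\gamma}\,t_k^{2\gamma}m_k.
\end{equation}
Hence the numbers $a_{kj}=1-(1-\gamma)t_k^{-\gamma}w_j$ satisfy
\begin{equation}\label{amoments}
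  \sum_{j=k}^N\mu_ja_{kj}=\gamma^2m_k,\qquad
  \sum_{j=k}^N\mu_ja_{kj}^2\le\gamma^2m_k.
\end{equation}

\emph{Function.} Set $\mu_{N+1}=1$ and use the inner product
$\ip xy=\sum_{j=0}^{N+1}\mu_jx_jy_j$. It is the standard one in the coordinates
$\sqrt{\mu_j}\,x_j$. Let
\begin{equation*}
  f(x)=\sum_{j=0}^N\mu_jH(x_j),\qquad
  H(r)=\begin{cases}r^2/2,&|r|\le1,\\ |r|-1/2,&|r|>1,\end{cases}
  \qquad x^0=(w_0,\dots,w_N,0).
\end{equation*}
The function $f$ is convex, and its gradient
$\nabla f(x)=(H'(x_0),\dots,H'(x_N),0)$ is $1$-Lipschitz. The minimizer nearest
to $x^0$ is $x^*=0$, with $f^*=0$. By \eqref{moments},
$R^2\le\frac{1+\gamma}{1-\gamma}$.

\emph{Trajectory.} For $0\le k<N$ let $x^{k+1}=x^k-\eta d^k$, where
\begin{equation*}
  d^k_j=\gamma g^k_j\quad(0\le j<k),\qquad d^k_j=a_{kj}\quad(k\le j\le N).
\end{equation*}
The coordinate $d^k_{N+1}$ affects neither $f$ nor its gradient, and is chosen
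below. We claim that
\begin{equation}\label{active}
  x^k_j\ge1+w_jt_k^{1-\gamma}-t_k\ge1\qquad(0\le k\le j\le N).
\end{equation}
The first inequality is an equality for $k=0$. It passes from $k$ to $k+1$
because $t_{k+1}^{1-\gamma}\le t_k^{1-\gamma}+(1-\gamma)\eta t_k^{-\gamma}$ by
concavity. The second inequality follows from $w_j\ge t_k^\gamma$.

\emph{Gradient estimate.} By \eqref{active}, $g^k_j=1$ for $k\le j\le N$.
Writing $S=\sum_{j<k}\mu_j(g^k_j)^2$, we have $\nm{g^k}^2=S+m_k$, and
\eqref{amoments} gives
\begin{equation*}
  \ip{d^k}{g^k}=\gamma S+\gamma^2m_k\ge\gamma^2\nm{g^k}^2,\qquad
  \sum_{j=0}^N\mu_j(d^k_j)^2\le\gamma^2\nm{g^k}^2.
\end{equation*}
Choose $d^k_{N+1}$ so that $\nm{d^k}=\gamma\nm{g^k}$. Then $(\nu/\gamma)d^k$
satisfies \eqref{angle} and \eqref{growth} at $x^k$. Since $g^k\ne0$,
Lemma~\ref{descent} shows that $f(x^k)$ strictly decreases, so the points $x^k$
are distinct. We may therefore define $\tg(x^k)=(\nu/\gamma)d^k$ for $k<N$, and
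$\tg=\nu\nabla f$ elsewhere. With this estimate, Algorithm~\ref{gd} produces the
points $x^k$.

Finally, $w_N=(1+\gamma)t_N^\gamma$ by \eqref{moments}, so
$x^N_N\ge1+\gamma t_N$ by \eqref{active}. Therefore
\begin{equation*}
  f(x^N)\ge m_N\gamma t_N=\gamma t_N^{-\gamma}
  \ge\frac{\gamma(1-\gamma)}{1+\gamma}R^2t_N^{-\gamma}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
For any fixed parameters with $\gamma<1$, Theorem~\ref{lower} contradicts
\eqref{claim} once $N$ is large, and would do so with any larger constant in
\eqref{claim}. For example, take $\gamma=1/2$, $\nu=\rho=1$ and $h=h_*$. The
error is at least $LR^2/(6\sqrt{N+1})$, whereas \eqref{claim} gives
$48LR^2/(N+1)$. The construction also has
$\nm{x^N-x^*}^2\ge\gamma^2t_N^{1-\gamma}$ with $R$ bounded, which refutes
\cite[Lemma 4.2]{vasin}. The gradient norm bound \cite[Theorem 4.4]{vasin} does
not use that lemma and is unaffected.
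\end{remark}

\subsection{Upper bounds}

If the iterates are known to stay near $x^*$, the classical argument of
\cite[Theorem 2.1.14]{nesterov} applies. We include it to settle the case
$\gamma=1$.

\begin{theorem}\label{bounded}
Assume \eqref{angle}, \eqref{growth} and \eqref{step}. If the iterates of
Algorithm~\ref{gd} satisfy $\nm{x^k-x^*}\le D$ for $0\le k\le N$, then
\begin{equation*}
  f(x^N)-f^*\le\frac{\tau D^2}{N+4}.
\end{equation*}
For $\gamma=1$ one can take $D=R$, so \eqref{claim} holds in that case.
\end{theorem}
\begin{proof}
By Lemma~\ref{descent}, $\Delta_k$ is nonincreasing, and we may assume
$\Delta_N>0$. Convexity and the same lemma give
\begin{equation*}
  \Delta_k\Delta_{k+1}\le\Delta_k^2\le D^2\nm{g^k}^2
  \le\tau D^2(\Delta_k-\Delta_{k+1}).
\end{equation*}
So $\tau D^2/\Delta_k$ increases by at least $1$ at each step. Its initial value
is at least $4$, since $\Delta_0\le LD^2/2$ and $\tau\ge2L$. If $\gamma=1$, then
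$x^{k+1}=x^k-b_kg^k$ with $0\le b_k<2/L$, and \eqref{coco} gives
$\nm{x^{k+1}-x^*}^2\le\nm{x^k-x^*}^2-b_k(2/L-b_k)\nm{g^k}^2$.
\end{proof}

For $\gamma<1$ we use a potential that is allowed to grow. Potentials combining
distance, function value and gradient norm are familiar from the exact case; see
Taylor and Bach \cite{tb}.

\begin{lemma}\label{potential}
Let $L=1$, $0<p<1$ and $x^{k+1}=x^k-s^k$. Suppose that for $0\le k<N$ there are
$\eta_k\in(0,1]$ with
\begin{equation}\label{sector}
  \nm{s^k}^2+p^2\eta_k^2\nm{g^k}^2\le2\eta_k\ip{g^k}{s^k}.
\end{equation}
Then $\Delta_N\le2R^2/(p\,T_N^{\,p})$, where $T_k=1+\sum_{i<k}\eta_i$.
\end{lemma}
\begin{proof}
Put $q=1-p$ and
\begin{equation*}
  u^k=x^k-x^*-qg^k,\qquad F_k=\Delta_k+\frac p2\nm{g^k}^2,\qquad
  E_k=\nm{u^k}^2+2T_kF_k.
\end{equation*}
Fix $k$ and drop this index from $g,s,\eta,u$. Let $e=g-g^{k+1}$ and
$v=s-p\eta g-qe$, so that $u^{k+1}=(u-p\eta g)-v$. We bound the two parts in
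turn.

By \eqref{smooth}, $\ip{g}{x^k-x^*}\ge\Delta_k+\frac12\nm g^2$. Equivalently,
$\ip gu\ge F_k-\frac q2\nm g^2$. Since $q+p\eta\le1$, it follows that
\begin{equation}\label{first}
  \nm{u-p\eta g}^2\le\nm u^2-2p\eta F_k+p\eta\nm g^2.
\end{equation}
Next, \eqref{sector} says that $\nm{s-p\eta g}^2\le2q\eta\ip gs$, and
\eqref{coco} gives $\ip es-\frac q2\nm e^2\ge0$. Using $\eta\le1$, and
\eqref{smooth} in the last step, we obtain
\begin{align}
  \nm v^2
  &\le2q\eta\big(\ip gs+p\ip eg\big)-2q\big(\ip es-\tfrac q2\nm e^2\big)\notag\\
  &\le2q\eta\big(\ip{g^{k+1}}{s}+p\ip eg+\tfrac q2\nm e^2\big)\notag\\
  &=2q\eta\big(\ip{g^{k+1}}{s}+\tfrac12\nm e^2
      +\tfrac p2\nm g^2-\tfrac p2\nm{g^{k+1}}^2\big)
   \le2q\eta\,(F_k-F_{k+1}).\label{second}
\end{align}
Let $t=T_k+p\eta$, so that $T_{k+1}=t+q\eta$. The Cauchy--Schwarz inequality,
\eqref{first} and \eqref{second} give
\begin{equation*}
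  \frac{E_{k+1}}{T_{k+1}}
  \le\frac{\nm{u-p\eta g}^2}{t}+\frac{\nm v^2}{q\eta}+2F_{k+1}
  \le\frac{E_k+p\eta\nm g^2}{t}.
\end{equation*}
By the weighted AM--GM inequality, $t=qT_k+pT_{k+1}\ge T_k^qT_{k+1}^p$. By
\eqref{smooth} and \eqref{sector},
$\Delta_k-\Delta_{k+1}\ge\ip gs-\frac12\nm s^2\ge\frac12p^2\eta\nm g^2$. Since
$T_k\ge1$, we conclude that
\begin{equation*}
  T_{k+1}^{-q}E_{k+1}\le T_k^{-q}E_k+\frac2p(\Delta_k-\Delta_{k+1}).
\end{equation*}
We have $\nm{u^0}\le R$ by \eqref{coco}, and also $2\Delta_0\le R^2$ and
$\nm{g^0}\le R$. Thus $E_0\le3R^2$, and summing over $k$ yields
$2T_N^p\Delta_N\le T_N^{-q}E_N\le(3+1/p)R^2\le4R^2/p$.
\end{proof}

\begin{theorem}\label{upper}
Assume \eqref{angle}, \eqref{growth} and \eqref{step}, with $\gamma<1$. Then
Algorithm~\ref{gd} gives
\begin{equation*}
  f(x^N)-f^*\le\frac2p\cdot
  \frac{LR^2}{\big(1+N\min\{1,Lh\nu/\gamma\}\big)^{p}},\qquad
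  p=\sqrt{\gamma^2-\big(\max\{0,Lh\rho-\gamma\}\big)^2}>0.
\end{equation*}
If $h\le\gamma/(L\rho)$, then $p=\gamma$, and this matches Theorem~\ref{lower}
up to a factor depending only on $\gamma$.
\end{theorem}
\begin{proof}
Let $L=1$. By \eqref{step}, $h\rho<2\gamma$, so $p>0$. If some $g^k$ vanishes,
the method stays at a minimizer and there is nothing to prove. Otherwise put
$s^k=h\tg(x^k)$, $b_k=\nm{s^k}/\nm{g^k}\in[h\nu,h\rho]$ and
$\eta_k=\min\{1,b_k/\gamma\}$. Then $b_k/\eta_k=\max\{b_k,\gamma\}$, and
\eqref{angle} gives
\begin{equation*}
  \frac{2\eta_k\ip{g^k}{s^k}-\nm{s^k}^2}{\eta_k^2\nm{g^k}^2}
  \ge\gamma^2-\Big(\frac{b_k}{\eta_k}-\gamma\Big)^2\ge p^2.
\end{equation*}
This is \eqref{sector}, so Lemma~\ref{potential} applies.
\end{proof}

\begin{theorem}\label{alpha}
Let $0<\alpha<1$, $\gamma=\sqrt{1-\alpha^2}$, $0<h\le1/L$ and $N\ge1$. Let $W_N$
be the supremum of $(f(x^N)-f^*)/(LR^2)$ for Algorithm~\ref{gd} in model
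\eqref{relative}, over all dimensions, functions, estimates and starting points
with $R>0$. Then
\begin{equation*}
  \frac{\gamma(1-\gamma)}{1+\gamma}\le(1+NLh)^{\gamma}\,W_N\le\frac2\gamma.
\end{equation*}
\end{theorem}
\begin{proof}
Condition \eqref{relative} is equivalent to
$\nm{\tg}^2+\gamma^2\nm{\nabla f}^2\le2\ip{\tg}{\nabla f}$. After scaling to
$L=1$, this is \eqref{sector} with $p=\gamma$ and $\eta_k=h$, which gives the
upper bound. The same inequality follows from \eqref{angle} and \eqref{growth}
with $\nu=\rho=\gamma$. For these values \eqref{step} reads $0<h<2/L$, so
Theorem~\ref{lower} gives the lower bound.
\end{proof}

\begin{remark}
Theorem~\ref{alpha} covers the step size used in \cite[Theorem 4.5]{vasin}, so
the function value bound stated there fails for every $\alpha\in(0,1)$. We do
not claim that the exponent $p$ is sharp for $h>\gamma/(L\rho)$. Nor do we
determine the worst-case order in a fixed dimension.
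\end{remark}

\section{Anchored gradient descent}\label{sec:anchor}

We now recover \eqref{claim} by adding one line to the method. Averaging with
the starting point goes back to Halpern \cite{halpern}. Shrinking the iterate
before each step is also the device behind relaxed greedy approximation
\cite{jones,bcdd}. The recursion that ends our proof is the one used there and
for the Frank--Wolfe method \cite{jaggi}.

\begin{algorithm}[H]
\caption{Anchored gradient descent $(h,x^0)$}\label{agd}
\begin{algorithmic}[1]
\For{$k=0,\dots,N-1$}
  \State $y^k=\frac{k}{k+2}\,x^k+\frac{2}{k+2}\,x^0$
  \State $x^{k+1}=y^k-h\tg(y^k)$
\EndFor
\State \textbf{Output:} $x^N$.
\end{algorithmic}
\end{algorithm}

Each step uses one gradient estimate and no function values, and does not depend
on $R$ or $N$.

\begin{theorem}\label{anchored}
Assume \eqref{angle}, \eqref{growth} and \eqref{step}. For every $N\ge1$,
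Algorithm~\ref{agd} gives
\begin{equation*}
  f(x^N)-f^*\le\frac{\tau R^2}{N+1}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\theta=2/(k+2)$ and $G=\nm{\nabla f(y^k)}$. The point
$z=(1-\theta)x^k+\theta x^*$ lies at distance $\theta R$ from $y^k$. By
Lemma~\ref{descent} and convexity,
\begin{equation*}
  f(x^{k+1})\le f(y^k)-\frac{G^2}{\tau}
  \le f(z)+\theta RG-\frac{G^2}{\tau}
  \le(1-\theta)f(x^k)+\theta f^*+\frac{\tau\theta^2R^2}{4}.
\end{equation*}
Hence $(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+\tau R^2$. Summing over
$0\le k<N$ gives $N(N+1)\Delta_N\le N\tau R^2$.
\end{proof}

\begin{remark}
At $h=h_*$, Theorem~\ref{anchored} reads
\begin{equation*}
  f(x^N)-f^*\le\frac{2\rho^2}{\nu^2\gamma^2}\cdot\frac{LR^2}{N+1}.
\end{equation*}
This is the rate announced in \cite{vasin} for Algorithm~\ref{gd}, with the
constant $2$ in place of $12$.
\end{remark}

\end{document}
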